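\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbf{I}}

\title{\bf A Large Closed Queueing Network with Multiple Customer Classes and One Bottleneck Station: A Short Proof of a Corrected Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The paper concerns a closed network of infinite-server stations and client stations with autonomous service, one client station being a bottleneck. A theorem of Abramov gives two limiting relations for the queue-length in a non-bottleneck station. As printed, the theorem is false. Its formula for the time-dependent load can fail when there are several server stations, and its first relation can fail when the intervals between service instants are dependent. We give a short self-contained proof of a corrected statement. The load is found for first-in-first-out service in the bottleneck, and for any discipline in three cases where the printed formula is right. With this load, both relations hold in their original form for independent intervals. They hold for all stationary ergodic intervals if the last service instant before time $t$ is replaced by a service instant with a non-random index. The proof consists of a Gronwall estimate, a coupling and a count of level crossings.
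\end{abstract}

\section{Introduction}

\subsection{Description of the model}

We work with the network of Abramov [2]. It has $r$ \emph{server stations}, $k$ \emph{client stations} and $N=N_1+\dots+N_r$ units, where $N_i/N\to\alpha_i>0$ as $N\to\infty$. The $N_i$ units of class $i$ start in server station $i$. Each unit present there moves to client station $j$ at exponential rate $\lambda_{i,j}\ge0$, and comes back once it has been served.

Service in client station $j$ is \emph{autonomous}: one unit leaves at each of the instants
\[
\sigma_{j,n}=\frac{\eta_{j,1}+\dots+\eta_{j,n}}{N},\qquad n\ge1,
\]
unless the station is empty. The sequence $(\eta_{j,n})_{n\ge1}$ is positive, strictly stationary and ergodic, with mean $1/\mu_j$. These $k$ sequences do not change with $N$ and are jointly independent of the exponential clocks. (In [2] the dependence on $N$ is specified only through the mean. We use the scaling above because the mean alone does not imply the law of large numbers used there.) The \emph{discipline}, which decides which waiting unit leaves, may be any non-anticipating rule unless stated otherwise.

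Let $Q_{i,j}(t)$ be the number of class $i$ units in client station $j$, and let $Q_j=\sum_iQ_{i,j}$. Let $S_j(t)$ be the number of service instants in $(0,t]$, and let $S_j^*(t)=\sigma_{j,S_j(t)}$ be the last of them. We set $\sigma_{j,0}=0$ and $Q_j(0-)=0$. The dependence on $N$ is not shown. Put
\[
\varrho_j=\frac1{\mu_j}\sum_{i=1}^r\lambda_{i,j}\alpha_i,\qquad
\mathscr I_j=\{i:\lambda_{i,j}>0\}.
\]
Throughout, $\varrho_j<1$ for $j<k$ and $\varrho_k\ge1$, so that station $k$ is the only \emph{bottleneck}.

\subsection{Earlier work and the goal of the paper}

Kogan and Liptser [10] treated the Markovian network with one server station. Abramov passed to autonomous service in [1] and to several server stations in [2]. The later paper [3] recalls the method of [1] and applies it to several bottlenecks and a random environment, while [4] uses level crossings for exponential service in the client stations. Both have one server station. For multiclass networks of product form see Berger, Bregman and Kogan [7] and Anselmi, D'Auria and Walton [5].

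The main theorem of [2], Theorem 1.1 there, asserts that for $j<k$, $t>0$ and $l=0,1,\dots$
\begin{gather}
\lim_{N\to\infty}\PP\{Q_j(\theta(t)-)=0\}=1-\rho_j(t),\tag{1.1}\\
\lim_{N\to\infty}\int_0^t\rho_j(s)\PP\{Q_j(s)=l\}\,ds
=\lim_{N\to\infty}\int_0^t\PP\{Q_j(\theta(s)-)=l+1\}\,ds,\tag{1.2}
\end{gather}
where $\theta=S_j^*$ and
\begin{equation}
\rho_j(t)=\varrho_j\Big[1-q(t)\sum_{i\in\mathscr I_j\cap\mathscr I_k}\beta_{i,j}\beta_{i,k}\Big],
\qquad q(t)=\Big(1-\frac1{\varrho_k}\Big)(1-e^{-\varrho_k\mu_kt}),\tag{1.3}
\end{equation}
with $\beta_{i,j}=\lambda_{i,j}\alpha_i/(\varrho_j\mu_j)$. We have restored two things that are evidently intended in [2]. One is the left limit, which is clear from its Section 1.2 and Appendix A. The other is the factor $\mu_j$ in $\beta_{i,j}$, which is needed for its Corollary 1.3.

This statement is false in its full generality (see Section 1.4), so our goal is to correct it and prove it simply. The argument of [2], the only one known to us, uses compensators of the processes $S_j$, the Lenglart--Rebolledo inequality, a splitting of martingales among the classes, a comparison system from [1], a stability lemma and a Ces\`aro argument. We replace all of these by two observations. First, under first-in-first-out (FIFO) service the class contents of a queue are Lipschitz functions of the input. Second, a non-bottleneck queue is determined, with high probability, by a bounded number of the latest service intervals, and during these its input is Poisson with high probability.

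The ingredients have well-known origins. The final count of crossings is taken from [2]. The stationary queue is that of Loynes [12], and Lemma 4.1 is classical (see Baccelli and Br\'emaud [6]). Freezing a slowly varying rate is the pointwise stationary approximation, justified for birth-and-death processes by Whitt [14]; couplings with frozen processes appear in Perry and Whitt [13]. The Poisson embedding is as in Br\'emaud and Massouli\'e [9], the FIFO relation is standard in fluid models (Bramson [8]), and the use of Gronwall's inequality follows Kurtz [11]. Our proof assumes no result of these works. It needs only the ergodic theorem, the inequalities of Doob and Gronwall, and basic properties of Poisson processes.

\subsection{The main result and its special cases}

The rate at which class $i$ units enter station $j$ is $Ng_{i,j}(t)$, where
\[
g_{i,j}(t)=\frac{\lambda_{i,j}}N\Big(N_i-\sum_{l=1}^kQ_{i,l}(t)\Big).
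\]
Put $g_j=\sum_ig_{i,j}$. We write $o_P(1)$ for a process that tends to zero in probability, uniformly on bounded time intervals. Station $j$ is said to \emph{have load} $\rho_j$ if $\rho_j$ is a non-random continuous function and $g_j=\mu_j\rho_j+o_P(1)$.

For $x\in\mathbb R^r$ let $|x|=\sum_i|x_i|$. The fluid model of a FIFO bottleneck consists of the cumulative input $a(t)\in\mathbb R^r$, with non-negative non-decreasing components, and the locally bounded Borel content $y(t)\in\mathbb R^r$. For every $t\ge0$ and some $\tau=\tau(t)\in[0,t]$ they satisfy
\begin{align}
a_i(t)&=\lambda_{i,k}\int_0^t[\alpha_i-y_i(s)]\,ds,\qquad i=1,\dots,r,\tag{1.4}\\
y(t)&=a(t)-a(\tau),\tag{1.5}\\
|a(\tau)|&=\inf_{0\le s\le t}\{|a(s)|+\mu_k(t-s)\}.\tag{1.6}
\end{align}
Here $\tau$ is the arrival time of the fluid that leaves at time $t$, and (1.6) is the total output.

\medskip\noindent{\bf Theorem 1.1.} \emph{Let $j<k$.}

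(a) \emph{System (1.4)--(1.6) has a unique solution $(a,y)$. If station $k$ is FIFO, then station $j$ has load}
\begin{equation}
\rho_j(t)=\varrho_j-\frac1{\mu_j}\sum_{i\in\mathscr I_j\cap\mathscr I_k}\lambda_{i,j}\,y_i(t).\tag{1.7}
\end{equation}

(b) \emph{Suppose that station $j$ has load $\rho_j$, the disciplines being arbitrary. Then for all $t>0$ and $l\ge0$ the limits in (1.1) and (1.2) exist, and both relations hold, in each of the following cases:}

\quad(i) \emph{$\theta(t)=\sigma_{j,\lceil N\mu_jt\rceil}$, with no further assumption;}

\quad(ii) \emph{$\theta(t)=S_j^*(t)$, and $\eta_{j,1},\eta_{j,2},\dots$ are independent.}

\medskip
Lattice distributions are allowed in (ii). For $\theta=S_j^*$ and dependent intervals, the right-hand side of (1.2) is computed in Appendix A. The load is explicit in the following cases.

\medskip\noindent{\bf Corollary 1.2.} \emph{Let $\lambda_{i,k}=\lambda$ for all $i\in\mathscr I_k$. If station $k$ is FIFO, or if $\mathscr I_k$ has one element, then each station $j<k$ has load}
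\[
\rho_j(t)=\varrho_j\Big[1-\Big(1-\frac1{\varrho_k}\Big)(1-e^{-\lambda t})
\sum_{i\in\mathscr I_j\cap\mathscr I_k}\beta_{i,j}\Big].
\]

\noindent{\bf Corollary 1.3.} \emph{Let $j<k$. If $r=1$, or $\varrho_k=1$, or $\mathscr I_j\cap\mathscr I_k=\emptyset$, then under any disciplines station $j$ has the load (1.3). If, in addition, its service intervals are independent, the assertion of [2] holds for this station as stated in Section 1.2.}

\subsection{Discussion of the corrections on simple examples}

In all four examples $k=2$ and $\mu_1=\mu_2=1$. In the first three, $S_1$ and $S_2$ are independent Poisson processes.

\smallskip\noindent\emph{Example 1: formula (1.3) is inconsistent.} Let $\alpha_i=1/r$, $\lambda_{i,1}=1/2$ and $\lambda_{i,2}=2$ for all $i$. The classes are then mere labels, and the law of $(Q_1,Q_2)$ depends neither on $r$ nor on the disciplines. But (1.3) gives $\rho_1(t)=\frac12[1-q(t)/r]$, which depends on $r$.

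\smallskip\noindent\emph{Example 2: other coefficients $\beta_{i,j}$ would not repair it.} Let $r=2$, $\alpha_i=1/2$, $\lambda_{1,1}=\lambda_{2,1}=1/2$, $\lambda_{1,2}=4$ and $\lambda_{2,2}=0$. Corollary 1.2 gives $\rho_1(t)=\frac12-\frac18(1-e^{-4t})$ for all disciplines, whereas $q(t)=\frac12(1-e^{-2t})$.

\smallskip\noindent\emph{Example 3: the discipline in the bottleneck must be specified.} Let $r=2$, $\alpha_i=1/2$, $\lambda_{1,1}=1$, $\lambda_{2,1}=0$ and $\lambda_{1,2}=\lambda_{2,2}=3/2$. Under FIFO, Corollary 1.2 gives $\rho_1(t)=\frac12-\frac16(1-e^{-3t/2})$. If class 1 has priority in station 2, it forms an autonomous queue of its own, with traffic intensity $3/4$. The argument for (3.1) below then gives $Q_{1,2}/N=o_P(1)$, whence $\rho_1\equiv\frac12$. No discipline is specified in [2].

\smallskip\noindent\emph{Example 4: independence cannot be dropped from (ii).} Let $r=1$, $\lambda_{1,1}=1/2$ and $\lambda_{1,2}=1$, so that $\rho_1\equiv\frac12$, in agreement with (1.3). Let $\eta_{1,n}$ alternate between $1/2$ and $3/2$, with the first value chosen by a fair coin. This sequence is stationary and ergodic. We show in Appendix A that, along odd $N$,
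\[
\lim\PP\{Q_1(S_1^*(1)-)=0\}\ge1-e^{-3/4}>\tfrac12 .
\]

\subsection{The plan of the paper}

Section 2 constructs the queue-length processes. Section 3 finds their normalized limits and proves part (a) of the theorem. Section 4 couples a non-bottleneck station with a stationary queue. Section 5 proves part (b) and the corollaries. Appendix A is not needed for these proofs.

\section{Construction of the queue-length processes}

Let $\Pi_1,\dots,\Pi_k$ be independent Poisson point processes of unit intensity on $\mathbb R\times[0,\infty)$, independent of all the $\eta$'s. A point $(Ns,z)$ of $\Pi_j$ with $s>0$ produces an arrival to station $j$ at time $s$ if $z\le g_j(s-)$. Its class is found by cutting $[0,g_j(s-)]$ into consecutive pieces of lengths $g_{i,j}(s-)$. Almost surely, no arrival coincides with another arrival or with a service instant.

Let $A_{i,j}$ count the class $i$ arrivals to station $j$, and let $A_j=\sum_iA_{i,j}$. We include all the $\eta$'s in the initial $\sigma$-field. Then $A_{i,j}(t)-N\int_0^tg_{i,j}(s)\,ds$ is a martingale with variance at most $N\lambda_{i,j}t$. Doob's inequality gives the first of the relations
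\begin{equation}
\frac{A_{i,j}(t)}N=\int_0^tg_{i,j}(s)\,ds+o_P(1),\qquad
\frac{S_j(t)}N=\mu_jt+o_P(1).\tag{2.1}
\end{equation}
The second follows from the ergodic theorem and the monotonicity of $S_j$.

Writing $F(s,t]=F(t)-F(s)$, we have
\begin{equation}
Q_j(t)=\max_{0\le s\le t}\{A_j(s,t]-S_j(s,t]\}.\tag{2.2}
\end{equation}
Indeed, at most $S_j(s,t]$ units leave during $(s,t]$, so no term exceeds $Q_j(t)$. Equality holds when $s$ is the last service instant up to $t$ that found the station empty, or $s=0$ if there is none.

\section{Limits of the normalized queue-lengths}

The rate $g_j$ never exceeds its initial value, which tends to $\mu_j\varrho_j$. Hence (2.1) and (2.2) give
\begin{equation}
Q_j/N=o_P(1)\quad\text{whenever }\varrho_j\le1.\tag{3.1}
\end{equation}
This applies to all $j<k$. Therefore, for all $i$, $j$ and any disciplines,
\begin{equation}
g_{i,j}=\lambda_{i,j}\big(\alpha_i-Q_{i,k}/N\big)+o_P(1).\tag{3.2}
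\end{equation}

\noindent{\bf Proof of Theorem 1.1(a).} Fix $t_0>0$, and consider bounded Borel pairs $(a,y)$ on $[0,t_0]$ in which $a$ has non-negative non-decreasing components. Call such a pair an \emph{$\varepsilon$-solution} if for every $t\le t_0$ there is $\tau\in[0,t]$ for which (1.5) holds exactly, while (1.4) and (1.6) hold with errors of norm at most $\varepsilon$.

Under FIFO, the pair $a_i=A_{i,k}/N$, $y_i=Q_{i,k}/N$ is an $\varepsilon$-solution with probability tending to one, for every $\varepsilon>0$. To see this, let $\tau$ be the arrival time of the last unit served by time $t$, or $0$ if there is none. Then (1.5) holds, and by (2.2)
\[
N|a(\tau)|=A_k(t)-Q_k(t)=\min_{0\le s\le t}\{A_k(s)+S_k(s,t]\}.
\]
By (2.1) and (3.2), the errors in (1.4) and (1.6) are $o_P(1)$.

Now compare two $\varepsilon$-solutions $(a,y)$ and $(\tilde a,\tilde y)$, and put $\Delta(t)=\sup_{s\le t}|a(s)-\tilde a(s)|$. All components of $a(\tau)-a(\tilde\tau)$ have the same sign. Together with (1.6), this gives
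\begin{equation}
|a(\tau)-a(\tilde\tau)|=\big|\,|a(\tau)|-|a(\tilde\tau)|\,\big|
\le\big|\,|a(\tau)|-|\tilde a(\tilde\tau)|\,\big|+\Delta(t)
\le2\Delta(t)+2\varepsilon.\tag{3.3}
\end{equation}
From (1.5) and then (1.4) we get
\[
|y(t)-\tilde y(t)|\le4\Delta(t)+2\varepsilon,\qquad
\Delta(t)\le2\varepsilon+\max_i\lambda_{i,k}\int_0^t[4\Delta(s)+2\varepsilon]\,ds.
\]
By Gronwall's inequality, \emph{any two $\varepsilon$-solutions are uniformly within $C\varepsilon$ of each other}, where $C$ depends only on $t_0$ and the rates.

This proves uniqueness. It also proves existence. The sample paths supply a $(1/n)$-solution for every $n$, and these converge uniformly to a pair $(a,y)$. The limit satisfies (1.4), so $a$ is continuous, and any limit point of the corresponding times $\tau_n(t)$ satisfies (1.5) and (1.6). The right-hand side of (1.6) is continuous in $t$. By the equality in (3.3), so is $a(\tau(t))$, and hence so is $y$.

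Finally, comparing the sample paths with this exact solution gives $Q_{i,k}/N=y_i+o_P(1)$. Since $y_i=0$ for $i\notin\mathscr I_k$, formula (1.7) follows from (3.2). \hfill$\square$

\section{Coupling of a non-bottleneck station with a stationary queue}

Fix $j<k$ and drop it from the notation. Extend $(\eta_n)$ to a two-sided stationary ergodic sequence independent of $\Pi$. Define $T_n$, $n\in\mathbb Z$, by $T_0=0$ and $T_n-T_{n-1}=\eta_n$, so that $\sigma_n=T_n/N$ for $n\ge0$. Put $V_n=Q(\sigma_n-)$. The maximum in (2.2) is attained at $0$ or at a service instant, so for $n\ge1$
\begin{equation}
V_n=\max_{1\le m\le n}X_{n,m},\qquad X_{n,m}=A(\sigma_{n-m},\sigma_n]-m+1.\tag{4.1}
\end{equation}
Replacing the rate $g$ by a constant $c$ leads to
\[
Z_{n,m}(c)=\Pi\big((T_{n-m},T_n]\times[0,c]\big)-m+1,\qquad
W_n(c)=\sup_{m\ge1}Z_{n,m}(c),
\]
where $[0,c]$ is empty if $c<0$. The sequence $W_n(c)$ is stationary and non-negative. Let $W_n^K(c)$ denote the same supremum restricted to $m\le K$.

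\medskip\noindent{\bf Lemma 4.1.} \emph{If $0\le c<\mu$, then $Z_{0,m}(c)\to-\infty$ almost surely, and $\PP\{W_0(c)=0\}=1-c/\mu$.}

\medskip\noindent{\bf Proof.} By the ergodic theorem and the strong law for the Poisson process, $Z_{0,m}(c)/m\to c/\mu-1<0$. Thus $W_0$ is finite. The definition gives
\[
W_1-W_0=Z_{1,1}-\II\{W_0>0\},
\]
which is integrable. The variables $\min(W_1,L)-\min(W_0,L)$ have mean zero and are dominated by $|W_1-W_0|$. Letting $L\to\infty$ yields $\PP\{W_0>0\}=\EE Z_{1,1}=c/\mu$. \hfill$\square$

\medskip\noindent{\bf Lemma 4.2.} \emph{Suppose that the station has load $\rho$. Let $t>0$ and $c=\mu\rho(t)$. Let $\nu$ be either a non-random index with $\nu/N\to\mu t$ or, if the $\eta_n$ are independent, the index $S(t)$. Then $V_\nu$ converges in distribution to $W_0(c)$. For non-random $\nu$, moreover, $\PP\{V_\nu\ne W_\nu(c)\}\to0$.}

\medskip\noindent{\bf Proof.} \emph{Looking back from $\nu$.} There is a function $\nu'$ of the $\eta$'s such that the vectors
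\[
(\eta_\nu,\eta_{\nu-1},\dots,\eta_1)\quad\text{and}\quad(\eta_0,\eta_{-1},\dots,\eta_{1-\nu'})
\]
have the same law. For non-random $\nu$ this is stationarity, with $\nu'=\nu$. For $\nu=S(t)$, the event $\{\nu=n\}=\{T_n\le Nt<T_n+\eta_{n+1}\}$ is unchanged when $\eta_1,\dots,\eta_n$ are reversed. By independence, the first vector then has the law of $(\eta_1,\dots,\eta_\nu)$, and we take $\nu'=\max\{m\ge0:-T_{-m}\le Nt\}$. Since $\Pi$ is homogeneous and independent of the $\eta$'s, in both cases
\begin{equation}
\big(Z_{\nu,m}(\cdot)\big)_{1\le m\le\nu}\ \overset{d}{=}\ \big(Z_{0,m}(\cdot)\big)_{1\le m\le\nu'}.\tag{4.2}
\end{equation}
Also, $\nu/N$ and $\nu'/N$ tend to $\mu t$ almost surely.

\emph{The remote past.} Fix $\bar c\in(\mu\varrho,\mu)$. Then $c\le\bar c$, and $g\le\bar c$ at all times once $N$ is large, so that $X_{\nu,m}\le Z_{\nu,m}(\bar c)$. By Lemma 4.1,
\[
\varepsilon_K:=\PP\Big\{\sup_{m>K}Z_{0,m}(\bar c)>0\Big\}\to0\qquad(K\to\infty).
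\]
Since $X_{\nu,1}\ge0$, relation (4.2) shows that the terms with $m>K$ affect the maximum defining $V_\nu$ with probability at most $\varepsilon_K$. Likewise $\PP\{W_0^K(c)\ne W_0(c)\}\le\varepsilon_K$.

\emph{The recent past.} Fix $K$ and $\delta>0$. Both $\sigma_{\nu-K}$ and $\sigma_\nu$ tend to $t$ almost surely. Hence, with probability tending to one, $\nu\ge K$ and $|g-c|\le\delta$ on $[\sigma_{\nu-K},\sigma_\nu]$. On this event, for every $m\le K$, both $X_{\nu,m}$ and $Z_{\nu,m}(c)$ lie between $Z_{\nu,m}(c-\delta)$ and $Z_{\nu,m}(c+\delta)$. The gap between these bounds is an integer and is largest at $m=K$. By (4.2), the probability that $\nu\ge K$ and this gap is positive is at most
\[
\EE[Z_{0,K}(c+\delta)-Z_{0,K}(c-\delta)]\le2\delta K/\mu.
\]
As $\delta$ is arbitrary, the two estimates give
\[
\limsup_{N\to\infty}\PP\{V_\nu\ne W_\nu^K(c)\}\le\varepsilon_K.
\]
By (4.2), $W_\nu^K(c)$ converges in distribution to $W_0^K(c)$. Letting $K\to\infty$ proves the first claim. The second follows too, since $\PP\{W_\nu^K(c)\ne W_\nu(c)\}\le\varepsilon_K$ for non-random $\nu$. \hfill$\square$

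\section{Proof of the limiting relations and of the special cases}

\noindent{\bf Proof of Theorem 1.1(b).} Put $w_l(s)=\PP\{W_0(\mu\rho(s))=l\}$. In both cases (i) and (ii), Lemma 4.2 gives
\[
\PP\{Q(\theta(s)-)=l\}\to w_l(s),\qquad s>0.
\]
With Lemma 4.1 this proves (1.1). By bounded convergence, it also shows that the right-hand side of (1.2) equals $\int_0^tw_{l+1}(s)\,ds$.

For the left-hand side let $n=\lceil N\mu t\rceil$. Let $U$ count the jumps of $Q$ from $l$ to $l+1$ during $[0,\sigma_n]$, and let $D$ count those from $l+1$ to $l$. These jumps alternate, so $|U-D|\le1$. On the one hand,
\[
\frac{\EE D}{N\mu}=\frac1{N\mu}\sum_{m=1}^n\PP\{V_m=l+1\}
=\int_0^{n/(N\mu)}\PP\{V_{\lceil N\mu s\rceil}=l+1\}\,ds
\to\int_0^tw_{l+1}(s)\,ds.
\]
On the other hand, $A$ has intensity $Ng$ and $\sigma_n$ is known at time $0$, so
\[
\frac{\EE U}{N\mu}=\EE\int_0^{\sigma_n}\frac{g(s)}\mu\,\II\{Q(s)=l\}\,ds
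=\int_0^t\rho(s)\PP\{Q(s)=l\}\,ds+o(1).
\]
The last step holds because $g$ is bounded, $g=\mu\rho+o_P(1)$, and $\EE|\sigma_n-t|\to0$ by the $L^1$ ergodic theorem. This proves (1.2), including the existence of both limits. \hfill$\square$

\medskip\noindent{\bf Proof of Corollary 1.2.} If only one class visits station $k$, the order of service there does not affect the class contents, and we may take it to be FIFO. Put
\[
h(t)=(1-1/\varrho_k)(1-e^{-\lambda t}),\qquad
y_i(t)=\alpha_ih(t),\qquad a_i(t)=\alpha_i[h(t)+\lambda t/\varrho_k]
\]
for $i\in\mathscr I_k$, and $y_i=a_i=0$ otherwise. Then (1.4) holds, since $h'+\lambda/\varrho_k=\lambda(1-h)$. As $\lambda\sum_{i\in\mathscr I_k}\alpha_i=\varrho_k\mu_k$, we have $|a(s)|=|y(s)|+\mu_ks$, so the infimum in (1.6) is $\mu_kt$. By continuity there is $\tau\in[0,t]$ with $h(\tau)+\lambda\tau/\varrho_k=\lambda t/\varrho_k$, and it satisfies (1.5) and (1.6). It remains to substitute $y$ in (1.7). \hfill$\square$

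\medskip\noindent{\bf Proof of Corollary 1.3.} If $r=1$, apply Corollary 1.2 with $\lambda=\varrho_k\mu_k$ and $\beta_{1,k}=1$. If $\varrho_k=1$, then $Q_k/N=o_P(1)$ by (3.1). If $\mathscr I_j\cap\mathscr I_k=\emptyset$, then $\lambda_{i,j}Q_{i,k}=0$ for all $i$. In these last two cases (3.2) gives $\rho_j\equiv\varrho_j$, which agrees with (1.3). The final claim is case (ii) of Theorem 1.1(b). \hfill$\square$

\section*{Appendix A}

\noindent{\bf The last service instant when the intervals are dependent.} Suppose that a non-bottleneck station has load $\rho$. For any stationary ergodic intervals, in the notation of Section 4,
\begin{equation}
\lim_{N\to\infty}\int_0^t\PP\{Q(S^*(s)-)=l\}\,ds
=\int_0^t\EE\big[\mu\eta_1\II\{W_0(\mu\rho(s))=l\}\big]\,ds.\tag{A.1}
\end{equation}
Indeed, with $n=\lceil N\mu t\rceil$ and $\nu=\lfloor N\mu s\rfloor$,
\[
\EE\int_0^{\sigma_n}\II\{V_{S(s)}=l\}\,ds
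=\frac1N\sum_{m=0}^{n-1}\EE[\eta_{m+1}\II\{V_m=l\}]
=\int_0^{n/(N\mu)}\EE[\mu\eta_{\nu+1}\II\{V_\nu=l\}]\,ds.
\]
On the left we may replace $\sigma_n$ by $t$, since $\EE|\sigma_n-t|\to0$. On the right we may replace $V_\nu$ by $W_\nu(\mu\rho(s))$, by Lemma 4.2, the uniform integrability of the $\eta$'s and bounded convergence. Stationarity then gives (A.1).

Thus observation at $S^*(s)$ weights each service instant by the length of the interval that follows it. Relation (5.1) of [2] omits this weight. For independent intervals it averages out, because $\eta_1$ is then independent of $W_0$.

\medskip\noindent{\bf Proof of the claim in Example 4.} Here $c=1/2$ and $t=1$. Let $N\ge3$ be odd. If $\eta_N=1/2$, then $S(1)=N$. Otherwise $\eta_{N-1}=1/2$ and $S(1)=N-1$. Lemma 4.2, applied with $\nu=N$ and $\nu=N-1$, and Lemma 4.1 give
\[
\PP\{V_{S(1)}=0\}\to2\,\PP\{W_0=0,\ \eta_0=\tfrac12\}
=1-2\,\PP\{W_0=0,\ \eta_0=\tfrac32\}.
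\]
The event $W_0=0$ requires $Z_{0,1}=0$, which has probability $e^{-3/4}$ given $\eta_0=3/2$. Hence the limit is at least $1-e^{-3/4}>1/2$. \hfill$\square$

\end{document}
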